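# A Polylogarithmic Complexity Bound of a Smoothing Method for Box-Constrained Monotone LCP with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the box-constrained linear complementarity problem with an arbitrary positive semidefinite matrix of norm at most one. The positions of the $n$ unit intervals forming the box and the entries of the constant vector are independent random variables with known densities, whose variation is limited by a parameter $\kappa$. We give a predictor-corrector smoothing method which finds the exact solution with probability $1-\delta$ after solving $O(\kappa^7\log^4(2n\kappa/\delta))$ linear systems. The matrix is not random, and no condition number enters the bound. For a fixed unit box and a Gaussian constant vector with known mean and known covariance $\sigma^2I$, it follows that $n^{o(1)}$ linear systems suffice for fixed $\sigma$ and $\delta$.

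## 1 Introduction

We are concerned with the box-constrained linear complementarity problem

$$\begin{aligned}\text{BLCP:}\quad\text{Find}\quad&(x,y)\in\mathbb R^{2n}\\ \text{s.t.}\quad&y=Mx+q,&&(1)\\&a_i\le x_i\le a_i+1,&&(2)\\&y_i>b_i\Rightarrow x_i=a_i,\qquad y_i<b_i\Rightarrow x_i=a_i+1\quad(i=1,\dots,n).&&(3)\end{aligned}$$

In the variables $(x-a,y-b)$, this is the usual problem on $[0,1]^n$ with constant vector

$$q'=q+Ma-b.\tag{4}$$

It covers convex quadratic programming over a box, and linear programming in saddle-point form with boxed primal and dual variables.

The data $M$ and $q$ are fixed, while $a$ and $b$ are random.

**Assumption 1.1** *For some $\kappa\ge1$, the following hold.*

*(1) $M$ is positive semidefinite, not necessarily symmetric, and $\|M\|\le1$.*

*(2) The $2n$ variables $a_i,b_i$ are independent. They have positive $C^2$ densities $\psi_i,\varphi_i$, which are known to the algorithm.*

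*(3) Whenever $|z-z'|\le1$,*
$$\psi_i(z)\le\kappa\psi_i(z'),\quad|(\log\psi_i)'(z)|\le\kappa,\quad|(\log\varphi_i)'(z)|\le\kappa,\quad|(\log\varphi_i)''(z)|\le\kappa^2 .$$

For example, logistic densities of unit scale with arbitrary means satisfy (3) with $\kappa=3$. Student densities with three degrees of freedom and variance $\sigma^2$ satisfy it with $\kappa=(1+1/\sigma)^4$.

Smoothing methods replace the complementarity conditions by smooth equations and apply Newton's method while reducing a parameter; see Chen and Mangasarian [6]. For the standard monotone LCP, Hotta and Yoshise [10] improved the analysis of [9] to $O(n\bar\gamma^4/\epsilon^4)$ Newton iterations, where $\bar\gamma$ bounds the iterates and $\epsilon$ is the accuracy. Their points are centers of a problem whose complementarity sets have been translated, which changes the constant vector to $q+(M-I)v/2$. The model (4) is a random version of this translation, and the box takes the place of their bound $\bar\gamma$.

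Dai, Diao, Liu and Zhang [7] have since obtained a smoothing method for symmetric cone programming with the $O(\sqrt n\log(1/\epsilon))$ bound known for interior point methods [12]. Burke and Xu [4] give a bound in terms of a condition number. The probabilistic iteration bounds for linear programming in [2, 8, 14] retain a positive power of $n$, although they take the matrix to be random. Mizuno, Todd and Ye [13] explained much longer steps heuristically, by assuming that each Newton direction behaves like a random vector.

We construct a trajectory on which a property of this kind can be proved, for every monotone matrix. The smoothing is *unbiased*: the probability that the smoothed complementarity curve passes on a given side of a given point does not depend on the smoothing parameter. This permits an integration by parts, which shows that every coordinate of the trajectory moves slowly in its own scale. Under Assumption 1.1, the exact solution is then obtained from a number of linear systems polynomial in $\kappa$ and $\log n$ (Theorem 4.5). We know of no earlier polylogarithmic bound of this kind for arbitrary monotone matrices. In leaving most of the data arbitrary, the result resembles the sign-invariant analysis of the simplex method [1].

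Three of our tools have known precedents. Moment recursions obtained from integration by parts are familiar from Stein's method [5]. The extension of a function outside a box on which its derivative is stable appears in [3, 11]. Final rounding justified by a random perturbation appears in [14].

Section 2 defines the smoothing and the algorithm. Section 3 proves the deterministic estimates, and Section 4 derives the complexity bound. Section 5 discusses its limits.

We write $N=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The letter $C$ denotes absolute constants which may change from line to line, and $C_0,\dots,C_3\ge1$ are fixed, sufficiently large absolute constants. Subscripts $t,u,x,y,b$ denote derivatives. We count linear systems in exact arithmetic. Evaluations of the scalar functions defined below are not counted.

## 2 A predictor-corrector method with unbiased smoothing

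Multiply $M,q,b$ and $y$ by $L:=4\kappa$. This does not change the solutions $x$. Until the end of the proof of Theorem 4.5, we therefore have

$$\|M\|\le L,\qquad|(\log\varphi_i)'|\le\tfrac14,\qquad|(\log\varphi_i)''|\le\tfrac1{16},\qquad\varphi_i\le\tfrac18 .\tag5$$

The last inequality follows by integrating $\varphi_i(z')\ge\varphi_i(z)e^{-|z-z'|/4}$ over $z'$.

We describe one coordinate and omit its index. For $t\ge0$, put $\mu=e^{-t}$ and $u=y-b$, and define

$$K(u):=\frac12+\frac1\pi\arctan\frac{\sinh u}{\mu},\qquad m:=b-\int_u^\infty(1-K(v))\,dv,\qquad S:=\frac{\varphi(m)}{\varphi(b)}K(u).$$

The function $m$ is a smoothed minimum of $y$ and $b$, with $m_y=1-K$ and $m_b=K$. Hence

$$\varphi(b)S=\varphi(m)m_b,\qquad\varphi(b)S_t=\partial_b\big(\varphi(m)m_t\big).\tag6$$

Proposition 3.2 shows that $S$ increases from $0$ to $1$ as a function of $y$. Since $m$ runs from $-\infty$ to $y$ as $b$ runs over $\mathbb R$, the first identity in (6) gives $\mathbb ES=\Pr(b<y)$ for every $t$.

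Let $\Psi$ be the distribution function of $a$, and put

$$F(x,S):=S\Psi(x)+(1-S)\Psi(x-1).$$

Define $f(t,y)$ as the unique $x$ satisfying

$$F(x,S)=\Psi(a).\tag7$$

The root of (7) decreases from $a+1$ to $a$ as $S$ increases from $0$ to $1$. Thus $x=f(t,y)$ is a smoothing of (2)–(3). As $\Psi(a)$ is uniform on $(0,1)$, we have $\Pr(f(t,y)\le x)=F(x,\Pr(b<y))$, which is independent of $t$.

The algorithm follows the trajectory $(x(t),y(t))$ defined by

$$y=Mx+q,\qquad x_i=f_i(t,y_i)\quad(i\in N).\tag8$$

Put $d_{\max}:=C_0\kappa/\mu$ and $\eta:=1/(L^2d_{\max})$. We use the following functions of $(t,x,y,b)$:

$$h:=\frac{\Psi(x)-\Psi(x-1)}{F_x(x,S)},\quad d:=hS_y,\quad c:=-hS_t,\quad w:=d+\eta,\quad\omega:=\sqrt{\mu/w}.\tag9$$

When we write $d(t,y)$ or $\omega(t,y)$, we have substituted $x=f(t,y)$. Differentiating (7) gives $f_y=-d$ and $f_t=c$. The number $\omega$ serves as the local unit of length for $y$.

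Given a positive diagonal matrix $D$ and closed intervals $I_i$, a *Newton step* at parameter $t$ replaces $(x,y)$ by the solution $(x^+,y^+)$ of

$$\begin{pmatrix}-M&I\\I&D\end{pmatrix}\begin{pmatrix}x^+\\y^+\end{pmatrix}=\begin{pmatrix}q\\f(t,\hat y)+D\hat y\end{pmatrix},\tag{10}$$

where $\hat y_i$ is the projection of $y_i$ onto $I_i$. If $\hat y=y$, this is a Newton step for (8) with a frozen Jacobian.

Fix $\delta\in(0,1/2]$, and set

$$\ell:=\log\frac{2n\kappa}\delta,\quad\epsilon:=\frac\delta{4n},\quad\Lambda:=C_1\kappa^{7/2},\quad\theta:=\frac1{20\Lambda},\quad T:=2+\log\frac{C_2n^5\kappa^3}{\delta^4}.$$

Let $p$ be the least even integer with $2^p\ge24000\,n\Lambda^2T^2/\delta$. Finally, set

$$\tau:=\frac{\theta}{600\,p\Lambda T},\qquad t_\nu:=\nu\tau,\qquad J:=\left\lceil\log_2\frac{8\sqrt n}\epsilon\right\rceil .$$

**Algorithm.**

**Step 0: Initialization.** Starting from $(a,Ma+q)$, take $\lceil C_3\kappa^4\ell\rceil$ steps (10) with $t=0$, $D=C_0\kappa I$ and $I_i=\mathbb R$. Call the result $(x^0,y^0)$, and set $\nu:=0$.

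**Step 1: Stopping criterion.** If $t_\nu\ge T-2$, go to Step 4.

**Step 2: Predictor step.** Set $t:=t_{\nu+1}$, and put
$$D:=\operatorname{diag}\{d_i(t,y_i^\nu)\},\qquad\bar\omega_i:=\omega_i(t,y_i^\nu),\qquad I_i:=[y_i^\nu-\theta\bar\omega_i,\ y_i^\nu+\theta\bar\omega_i].$$

**Step 3: Corrector step.** Starting from $(x^\nu,y^\nu)$, take $J$ steps (10) to obtain $(x^{\nu+1},y^{\nu+1})$. Increase $\nu$ by one and go to Step 1.

**Step 4: Rounding.** Let $B:=\{i:|y_i^\nu-b_i|\le\epsilon/2\}$. For $i\notin B$, set $x_i:=a_i$ if $y_i^\nu>b_i$, and $x_i:=a_i+1$ otherwise. Determine $x_B$ from $(Mx+q)_B=b_B$. Report failure if this system is singular or the result violates (2)–(3).

**Remark.**

1. As in [10], the predictor step does not move the point, and the iterates may violate the inequality constraints.
2. Each execution of Step 3 uses a single coefficient matrix.
3. Every parameter used satisfies $1+t\le T$. We assume this inequality from now on.

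## 3 Some basic results

We begin with estimates for the scalar functions. Put

$$r:=\sqrt{\mu^2+\sinh^2u},\qquad\rho:=\frac{\cosh u}r,\qquad k:=K_u=\frac{\mu\rho}{\pi r}=\frac{\mu\rho^2}{\pi\cosh u}.$$

**Proposition 3.1**

**(i)** *$1\le\rho\le2/\mu$, and $\rho\le2$ if $|u|\ge1$.*

**(ii)** *$\min\{K,1-K\}\le\mu/(2r)\le\pi k/2$.*

**(iii)** *$|k_u|\le3k\rho$, $\ |K_t|\le k/\rho$ and $|k_t|\le4k$.*

**(iv)** *$0\le b-m\le1+|u|$. If $u\ge0$, then $b-m\le\min\{1,Ck\}$.*

**(v)** *$0\le m_t\le CT\mu e^{-|u|}\le CTk/\rho$.*

*Proof:* Assertion (i) follows from $\max\{\mu,|\sinh u|\}\le r\le\cosh u$, treating $|u|\le1$ and $|u|\ge1$ separately. For (ii), note that $\min\{K,1-K\}=\pi^{-1}\arcsin(\mu/r)$.

Direct differentiation gives

$$k_u=k\Big(\tanh u-\frac{2\sinh u\cosh u}{r^2}\Big),\qquad K_t=k\tanh u,\qquad k_t=(k\tanh u)_u .$$

Since $|\tanh u|\le1/\rho$, we obtain (iii).

For $u\ge0$, (ii) gives $b-m\le\frac\pi2\int_u^\infty k=\frac\pi2(1-K(u))$. This is at most $1$ and at most $Ck$. For $u<0$, the integral over $[u,0]$ adds at most $|u|$. This proves (iv).

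Finally, $K_t$ is odd in $u$, so

$$0\le m_t=\int_{|u|}^\infty k(v)\tanh v\,dv\le\frac\mu\pi\int_{|u|}^\infty\frac{dv}{\max\{\mu,\sinh v\}}.$$

The last integral is at most $t+2$, and at most $Ce^{-|u|}$ when $|u|\ge1$. Together with $\mu e^{-|u|}\le\mu/r=\pi k/\rho$, this gives (v). ∎

Put $R:=\varphi(m)/\varphi(b)$ and $s:=Rk$. By (5) and Proposition 3.1(iv),

$$|\log R|\le(1+|u|)/4,\qquad R\le e^{1/4}\ \text{ if }u\ge0.\tag{11}$$

**Proposition 3.2** *The function $S$ increases from $0$ to $1$ in $y$. Moreover:*

**(i)** *$s\le C\mu\rho^2\le C\rho\le C/\mu$, and $\rho^2\le C(1+s/\mu)$.*

**(ii)** *$s/2\le S_y\le3s/2$, $\ |S_b|\le Cs$ and $|S_t|\le CTs/\rho$.*

**(iii)** *$|S_{yy}|+|S_{yb}|\le Cs\rho$ and $|S_{ty}|+|S_{tb}|\le CTs$.*

*Proof:* We have $s=R\mu\rho^2/(\pi\cosh u)$. By (11), $R/\cosh u$ is bounded above, and it is bounded away from zero for $|u|\le1$. Thus (i) follows from Proposition 3.1(i).

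With $g:=(\log\varphi)'$,

$$S_y=R\big(k+g(m)K(1-K)\big),\qquad S_t=R\big(K_t+g(m)m_tK\big),$$
$$S_b=R\big((g(m)K-g(b))K-k\big).$$

The bound on $S_y$ follows from $|g(m)|K(1-K)\le\pi k/8$. The bound on $S_t$ follows from Proposition 3.1(iii) and (v). For $S_b$, use $K\le Ck$ if $u\le0$, and

$$|g(m)K-g(b)|\le(1-K)/4+(b-m)/16\le Ck\quad\text{if }u\ge0 .$$

Let $\partial$ stand for $\partial_y$ or $\partial_b$. Then

$$|\partial R|\le R/2,\quad|\partial m|\le1,\quad|\partial K|=k,\quad|\partial k|\le3k\rho,\quad|\partial K_t|\le4k,\quad|\partial m_t|\le k.$$

Differentiating the formulas for $S_y$ and $S_t$, and using $m_t\le CT\min\{1,k\}$, gives (iii).

As $y\to\infty$, we have $m\to b$ and $S\to1$. As $y\to-\infty$, (11) and Proposition 3.1(ii) give $S\to0$. ∎

Define one more function of $(t,x,y,b)$ by $A:=hRm_t\ge0$.

**Proposition 3.3** *For sufficiently large $C_0$, and then $C_1$, the following hold.*

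**(i)** *$1/\kappa\le h\le\kappa$, $\ 0<d\le d_{\max}$, $\ \omega\le\Lambda$ and $4|c|\le\Lambda Tw\omega$.*

**(ii)** *The function $\omega(t,y)$ satisfies $|\omega_y|\le\Lambda$ and $|\omega_t|\le\Lambda T\omega$.*

**(iii)** *With $(t,x,y)$ held fixed,*
$$A\,|\partial_bc|\le(\Lambda T)^2\mu w,\qquad A\,\omega\,|\partial_bd|\le\Lambda T\mu w .$$

**(iv)** *$(y-b)(f(t,y)-x')\le C\kappa\mu$ for every $x'\in[a,a+1]$.*

*Proof:* The numerator of $h$ is $\int_{x-1}^x\psi$, and its denominator is $S\psi(x)+(1-S)\psi(x-1)$. Assumption 1.1 therefore gives

$$1/\kappa\le h\le\kappa,\qquad|\partial_x\log h|\le2\kappa,\qquad|\partial_S\log h|\le\kappa .\tag{12}$$

Proposition 3.2 gives

$$hs\le2d,\qquad d\le C\kappa\rho,\qquad|S_t|\le CT,\qquad|c|\le C\kappa T.$$

In particular, $d\le d_{\max}$. Since $\eta=\mu/(16C_0\kappa^3)$ and $s\le2\kappa d$, we also have $\rho^2\le C\kappa^3w/\mu$. That is,

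$$\omega\le\rho\omega\le C\kappa^{3/2}.\tag{13}$$

Furthermore, $s/\rho\le C\sqrt{\mu s}$, so $|c|\le CT\sqrt{\kappa\mu d}\le CT\kappa^{1/2}w\omega$. This proves (i).

After the substitution $x=f(t,y)$, the chain rule and (12) give

$$|d_y|\le d(2\kappa d+\kappa S_y)+h|S_{yy}|\le C\kappa^2\rho d,$$
$$|d_t|\le d(2\kappa|c|+\kappa|S_t|)+h|S_{ty}|\le C\kappa^2Td.$$

Hence $|\omega_y|=\omega|d_y|/(2w)\le C\kappa^{7/2}$ and $|\omega_t|/\omega\le1+|d_t|/(2w)\le C\kappa^2T$. This proves (ii).

With $(t,x,y)$ fixed,

$$|\partial_bc|\le h(\kappa|S_bS_t|+|S_{tb}|)\le C\kappa Td,\qquad|\partial_bd|\le\kappa d|S_b|+h|S_{yb}|\le C\kappa\rho d.$$

By (11) and Proposition 3.1(v), $A\le C\kappa T\mu$. These bounds and (13) give (iii).

The root of (7) has derivative $-h$ with respect to $S$. Thus $f-a\le\kappa(1-S)$ and $a+1-f\le\kappa S$. For $u>0$,

$$1-S=\int_y^\infty S_y\le C(1-K)\le C\mu/u.$$

For $u<0$, we have $S\le Ce^{|u|/4}\mu/|\sinh u|\le C\mu/|u|$. This proves (iv). ∎

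We next use the monotonicity of $M$.

**Proposition 3.4** *Let $D$ be diagonal with entries in $[0,d_{\max}]$. For every $v$, the system*
$$\Delta y=M\Delta x,\qquad\Delta x+D\Delta y=v$$
*has a unique solution. Write $\Delta y=G_Dv$ and $W=D+\eta I$.*

**(i)** *$\|W^{1/2}G_DW^{1/2}\|\le4$.*

**(ii)** *If $D=d_{\max}I$, then $d_{\max}\|G_D\|\le(1+(Ld_{\max})^{-2})^{-1/2}$.*

*Proof:* From $\Delta x^T\Delta y\ge0$ we get

$$\Delta y^TD\Delta y\le v^T\Delta y.\tag{14}$$

For $v=0$, this forces $D\Delta y=0$ and then $\Delta x=0$. So the system is nonsingular.

Put $\alpha=\|W^{-1/2}v\|$ and $\beta=\|W^{1/2}\Delta y\|$. By (14), $\Delta y^TD\Delta y\le\alpha\beta$. Since $\eta L^2d_{\max}=1$ and $\eta\le d_{\max}$,

$$\eta\|\Delta y\|^2\le2\eta L^2(\|v\|^2+\|D\Delta y\|^2)\le4\alpha^2+2\alpha\beta .$$

Thus $\beta^2\le4\alpha^2+3\alpha\beta$, so $\beta\le4\alpha$.

In case (ii), $\|v\|^2\ge\|\Delta x\|^2+d_{\max}^2\|\Delta y\|^2\ge(L^{-2}+d_{\max}^2)\|\Delta y\|^2$. ∎

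Along the trajectory, let $G:=G_D$ with $D=\operatorname{diag}\{d_i\}$, and let $c$ be the vector of the $c_i$.

**Proposition 3.5**

**(i)** *The system (8) has a unique solution. It is $C^1$ in $t$, and $\dot y=Gc$.*

**(ii)** *Fix $t$ and $j$, and replace the equation $x_j=f_j(t,y_j)$ in (8) by $x_j=\zeta$. For every $\zeta\in\mathbb R$, the new system has a unique solution. Its $y$-part $Y(\zeta)$ is $C^1$, does not depend on $(a_j,b_j)$, and satisfies $Y_j'\ge0$. At $\zeta=x_j(t)$,*
$$G_{ij}=\frac{Y_i'}{1+d_jY_j'}\quad(i\in N).\tag{15}$$

*Proof:* Both systems are solvable by Brouwer's theorem, since the $f_i$ are bounded. For two solutions of either system, we have $\Delta x^T\Delta y\ge0$. On the other hand, $\Delta x_i\Delta y_i<0$ whenever $\Delta x_i\ne0$, because $f_i$ is strictly decreasing. This proves uniqueness.

Differentiability follows from the implicit function theorem and Proposition 3.4. Differentiating (8) gives $\dot x+D\dot y=c$, which proves (i).

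Let $D^0$ be $D$ with its $j$th diagonal entry replaced by zero, and let $e_j$ be the $j$th unit vector. Then $Y'=G_{D^0}e_j$, so $Y_j'\ge0$ by (14). Also,

$$Y'=M(e_j-D^0Y')=M\big((1+d_jY_j')e_j-DY'\big),$$

which is (15). ∎

## 4 A complexity analysis

We first turn the identity (6) into an integration by parts along the trajectory.

Fix $t$, $j$ and all the random data except $(a_j,b_j)$. The proof below shows that $(\zeta,b_j)$, where $\zeta=x_j(t)$, may be used as coordinates in place of $(a_j,b_j)$. Let $\partial_j$ denote differentiation in $b_j$ at fixed $\zeta$. This operation changes the $j$th smoothed curve, but leaves the whole point $(x(t),y(t))$ unchanged.

**Lemma 4.1** *Let $Z$ be a random variable which is $C^1$ in $b_j$ in these coordinates, and suppose that $Z$ and $A_j\partial_jZ$ are bounded. Then, for every $i\in N$,*
$$\mathbb E[Z\,G_{ij}c_j]=\mathbb E[A_jG_{ij}\,\partial_jZ].$$

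*Proof:* We condition on the other data, and omit the index $j$ from the scalar functions. By (7) and Proposition 3.5, $x_j(t)=\zeta$ holds exactly when

$$\Psi(a_j)=U(\zeta,b):=F\big(\zeta,S(t,Y_j(\zeta),b)\big).$$

We have $\Psi(\zeta-1)\le U\le\Psi(\zeta)$ and

$$\partial_\zeta U=F_x\,(1+dY_j')>0.$$

So $U(\cdot,b)$ is a diffeomorphism from $\mathbb R$ onto $(0,1)$. Since $\Psi(a_j)$ is uniform and independent of $b_j$, the pair $(\zeta,b_j)$ has density

$$F_x\,(1+dY_j')\,\varphi(b).$$

The middle factor cancels the denominator in (15). Moreover, $hF_x=\Psi(\zeta)-\Psi(\zeta-1)=:P(\zeta)$ does not depend on $b$. Hence

$$\mathbb E[ZG_{ij}c_j]=-\int Y_i'(\zeta)P(\zeta)\int Z\,S_t\,\varphi(b)\,db\,d\zeta,$$

$$\mathbb E[A_jG_{ij}\partial_jZ]=\int Y_i'(\zeta)P(\zeta)\int(\partial_jZ)\,\varphi(m)m_t\,db\,d\zeta .$$

Both double integrals converge absolutely, because the random variables on the left are bounded for fixed $t$.

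By (6), $S_t\varphi(b)=\partial_b(\varphi(m)m_t)$. By (5) and Proposition 3.1(v), $\varphi(m)m_t\to0$ as $|b|\to\infty$. Integration by parts in $b$ proves the assertion. ∎

Define

$$\omega_i^*(t):=\omega_i(t,y_i(t)),\qquad X_i(t):=\dot y_i(t)/\omega_i^*(t).$$

Thus $X_i$ is the velocity of the $i$th coordinate in its own unit of length. Propositions 3.3 and 3.4 alone give only $\|X\|\le\Lambda T\sqrt n$. The next lemma replaces $\sqrt n$ by a logarithm in each coordinate.

**Lemma 4.2** *For every $t\in[0,T-1]$ and $i\in N$,*
$$(\mathbb E\,X_i(t)^p)^{1/p}\le50\,p\Lambda T .$$

*Proof:* Put $V=\Lambda T$ and $H=W^{1/2}GW^{1/2}$. By Proposition 3.4, $\sum_jH_{ij}^2\le16$. With $Z=X_i^{p-1}/\omega_i^*$, Proposition 3.5(i) gives

$$X_i^p=\sum_{j\in N}Z\,G_{ij}c_j .$$

By Proposition 3.3(i), the term $j=i$ is at most

$$|X_i|^{p-1}|H_{ii}|\frac{|c_i|}{w_i\omega_i^*}\le V|X_i|^{p-1}.$$

Let $j\ne i$. At fixed $\zeta$, a change of $b_j$ leaves $\omega_i^*$ unchanged, and affects $c$ and $D$ only through $c_j$ and $d_j$. Differentiating $\dot y=M(c-D\dot y)$ therefore gives

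$$\partial_j\dot y_i=G_{ij}\,(\partial_jc_j-\dot y_j\,\partial_jd_j).$$

Since $G_{ij}^2/(\omega_i^*)^2=H_{ij}^2/(\mu w_j)$, it follows that

$$A_jG_{ij}\partial_jZ=(p-1)X_i^{p-2}H_{ij}^2\,\frac{A_j}{\mu w_j}\big(\partial_jc_j-X_j\omega_j^*\,\partial_jd_j\big).$$

By Proposition 3.3(iii), the absolute value of this expression is at most

$$pX_i^{p-2}H_{ij}^2(V^2+V|X_j|).$$

For fixed $t$, Propositions 3.3 and 3.4 also show that $Z$ and $A_j\partial_jZ$ are bounded. We may therefore apply Lemma 4.1 and sum over $j$:

$$\mathbb EX_i^p\le V\,\mathbb E|X_i|^{p-1}+16p\,\mathbb E\big[X_i^{p-2}(V^2+V\|X\|_\infty)\big].\tag{16}$$

Let $Q=\max_i(\mathbb EX_i^p)^{1/p}$, which is finite. Since $2^p\ge n$,

$$(\mathbb E\|X\|_\infty^p)^{1/p}\le n^{1/p}Q\le2Q.$$

Apply Hölder's inequality in (16), for an index attaining the maximum. This gives

$$Q^2\le(1+32p)VQ+16pV^2,$$

and hence $Q\le50pV$. ∎

The following lemma shows that the iterates keep up with a slowly moving trajectory.

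**Lemma 4.3** *The inequalities*
$$|y_i^\nu-y_i(t_\nu)|\le\tfrac\theta4\,\omega_i^*(t_\nu)\quad(i\in N)\tag{17}$$
*hold for $\nu=0$. Suppose that they hold for $\nu$, and that*
$$\int_{t_\nu}^{t_{\nu+1}}|X_i(t)|\,dt\le\theta/4\quad(i\in N).\tag{18}$$
*Then they hold for $\nu+1$, and $\|y^{\nu+1}-y(t_{\nu+1})\|_\infty\le\epsilon/8$.*

*Proof:* In Step 0, the functions $z\mapsto f_i(0,z)+d_{\max}z$ are $d_{\max}$-Lipschitz. By Proposition 3.4(ii), each step multiplies $\|y-y(0)\|$ by at most $(1+(4C_0\kappa^2)^{-2})^{-1/2}$. The initial error is at most $L\sqrt n$, and $\omega_i^*(0)\ge(2C_0\kappa)^{-1/2}$. Thus (17) holds for $\nu=0$ when $C_3$ is large enough.

Now assume (17) and (18), and put $t=t_{\nu+1}$. By Proposition 3.3(ii), the variation of $\log\omega_i^*$ on $[t_\nu,t]$ is at most $\Lambda\theta/4+\Lambda T\tau\le1/40$. Therefore

$$|y_i^\nu-y_i(t)|\le\tfrac\theta2e^{1/40}\omega_i^*(t)\le0.52\,\theta\omega_i^*(t).$$

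Since $\omega_i$ is $\Lambda$-Lipschitz in $y$, we get $0.97\le\bar\omega_i/\omega_i^*(t)\le1.03$. In particular, $y_i(t)\in I_i$.

Let $D$ be the matrix of Step 2, and let $W=D+\eta I$, so that $W_{ii}=\mu/\bar\omega_i^2$. For $z\in I_i$, we have $|\omega_i(t,z)-\bar\omega_i|\le\bar\omega_i/20$. This implies $|d_i(t,z)-D_{ii}|\le W_{ii}/8$. Hence the function

$$y_i\mapsto f_i(t,\hat y_i)+D_{ii}\hat y_i$$

is $(W_{ii}/8)$-Lipschitz on the whole line.

Because $y_i(t)\in I_i$ for all $i$, the point $(x(t),y(t))$ is a fixed point of (10). Proposition 3.4(i) then gives, for every $y$,

$$\|W^{1/2}(y^+-y(t))\|\le\tfrac12\|W^{1/2}(y-y(t))\| .$$

After $J$ steps,

$$|y_i^{\nu+1}-y_i(t)|\le2^{-J}\sqrt n\,\theta\bar\omega_i\le\tfrac\epsilon8\,\theta\bar\omega_i .$$

Both assertions follow, since $\bar\omega_i\le1.03\,\omega_i^*(t)$ and $\theta\bar\omega_i\le1$. ∎

It remains to justify Step 4.

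**Lemma 4.4** *Fix $t\in[T-2,T-1]$. With probability at least $1-\delta/4$, the following hold together.*

**(i)** *The BLCP has a unique solution $(x^*,y^*)$.*

**(ii)** *$\|y(t)-y^*\|_\infty\le\epsilon/4$.*

**(iii)** *$|y_j^*-b_j|>\epsilon$ whenever $x_j^*\in\{a_j,a_j+1\}$.*

*Proof:* Call a point satisfying (1)–(2) a $\Gamma$-solution if $(y-b)^T(x-x')\le\Gamma$ for every $x'$ in the box. The $0$-solutions are the solutions of the BLCP. They exist by Brouwer's theorem and form a compact set.

Fix $j$ and all the data except $b_j$. Let $\chi_j(\beta)$ be the largest $j$th coordinate of $x$ among the solutions with $b_j=\beta$. If $(x,y)$ is a $\Gamma$-solution, and $(x^+,y^+)$ solves the problem for $b+\xi e_j$ with $\xi>0$, then

$$\xi(x_j-x_j^+)\le(y^+-b)^T(x-x^+)\le(y-b)^T(x-x^+)\le\Gamma .$$

The same argument applies to $b-\xi e_j$. Thus

$$\chi_j(b_j-\xi)-\Gamma/\xi\le x_j\le\chi_j(b_j+\xi)+\Gamma/\xi.\tag{19}$$

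With $\Gamma=0$, this shows that $\chi_j$ is nondecreasing. It is therefore continuous at $b_j$ almost surely. Letting $\xi\to0$ proves that (i) holds almost surely.

Now take $\xi=\delta^2/(256n^2\kappa)$. By Proposition 3.3(iv), $(x(t),y(t))$ is a $\xi^2$-solution when $C_2$ is large enough. The total increase of $\chi_j$ is at most one, and $\varphi_j\le1/8$, so

$$\mathbb E[\chi_j(b_j+\xi)-\chi_j(b_j-\xi)]\le\xi/4 .$$

By Markov's inequality, the sum of these differences over $j$ is at most $2n\xi/\delta$, except with probability $\delta/8$. In that case, (19) gives

$$\|x(t)-x^*\|_1\le4n\xi/\delta,\qquad\|y(t)-y^*\|\le4Ln\xi/\delta=\epsilon/4.$$

This proves (ii).

For (iii), fix all the data except $(a_j,b_j)$. Let $\mathcal E$ be the set of pairs $(x_j,y_j)$ arising from points which satisfy (1), and satisfy (2)–(3) for all indices other than $j$. This set does not depend on $(a_j,b_j)$. By monotonicity, any two of its points satisfy $\Delta x_j\Delta y_j\ge0$. Hence only countably many values of $x_j$ occur in $\mathcal E$ with more than one value of $y_j$.

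Almost surely, neither $a_j$ nor $a_j+1$ is such a value. Conditional on $a_j$, a violation of (iii) at $j$ then requires $b_j$ to lie in one of two fixed intervals of length $2\epsilon$. This has probability at most $\epsilon/2$. Summing over $j$ gives $n\epsilon/2=\delta/8$. ∎

We can now state the main theorem.

**Theorem 4.5** *Suppose that Assumption 1.1 holds. Let $q\in\mathbb R^n$ be arbitrary, let $\delta\in(0,1/2]$, and put $\ell=\log(2n\kappa/\delta)$.*

**(i)** *The algorithm solves $O(\kappa^7\ell^4)$ linear systems, with $O(\kappa^7\ell^3)$ distinct coefficient matrices.*

**(ii)** *With probability at least $1-\delta$, it returns the exact solution of the BLCP.*

**(iii)** *If it is run on the same instance with $\delta=1/2,1/4,\dots$ until it succeeds, then it stops almost surely, and the expected number of linear systems is $O(\kappa^7\log^4(2n\kappa))$.*

*All implied constants are absolute.*

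*Proof:* (i) The numbers $T$, $p$ and $J$ are $O(\ell)$. The number $\bar\nu$ of executions of Step 3 is not random, and

$$\bar\nu\le T/\tau=12000\,p\Lambda^2T^2=O(\kappa^7\ell^3).$$

Steps 0 and 4 add $O(\kappa^4\ell)$ systems and two matrices.

(ii) By Lemma 4.2 and Minkowski's inequality, each integral in (18) has $L^p$-norm at most $50p\Lambda T\tau=\theta/12$. It therefore exceeds $\theta/4$ with probability at most $3^{-p}$. Since $p3^{-p}\le2^{-p}$, the probability that (18) fails for some $i$ and some $\nu<\bar\nu$ is at most

$$n\bar\nu\,3^{-p}\le12000\,n\Lambda^2T^22^{-p}\le\delta/2 .$$

So, with probability at least $1-\delta$, Lemma 4.3 applies at every iteration and the conclusions of Lemma 4.4 hold at $t_{\bar\nu}$. Then $\|y^{\bar\nu}-y^*\|_\infty\le3\epsilon/8$. By Lemma 4.4(iii), Step 4 finds

$$B=\{i:a_i<x_i^*<a_i+1\},$$

and fixes all the other coordinates correctly.

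If $M_{BB}$ had a nonzero null vector, adding a small multiple of it to $x_B^*$ would give a second solution. Hence $M_{BB}$ is nonsingular, and Step 4 returns $x^*$.

(iii) For $j\ge2$, the $j$th run takes place with probability at most $2^{1-j}$. It solves $O(\kappa^7(\log(2n\kappa)+j)^4)$ systems. Summing over $j$ proves the assertion. ∎

We return to the original scaling, in which $\|M\|\le1$. The first corollary concerns small perturbations of an arbitrary problem.

**Corollary 4.6** *Let $M$ be positive semidefinite with $\|M\|\le1$, and let $q$ be arbitrary. Let the $a_i,b_i$ be independent with the known Student density*
$$\frac2{\pi\sigma}\Big(1+\frac{z^2}{\sigma^2}\Big)^{-2},$$
*which has variance $\sigma^2$. Given $(M,q,a,b)$, the BLCP can be solved exactly with an expected number $O\big((1+1/\sigma)^C\log^4(2n)\big)$ of linear systems.*

*Proof:* The first two derivatives of the logarithm of the density are bounded by $2/\sigma$ and $4/\sigma^2$. The function $\sqrt{1+z^2/\sigma^2}$ is at least one and is $(1/\sigma)$-Lipschitz. Thus Assumption 1.1 holds with $\kappa=(1+1/\sigma)^4$. ∎

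In the second corollary, the box is fixed and only the constant vector is random.

**Corollary 4.7** *Let $M$ be positive semidefinite with $\|M\|\le1$, and let $\delta\in(0,1/2]$. Consider the problem on $[0,1]^n$ with a Gaussian constant vector $q'$ of mean $\bar q$ and covariance $\sigma^2I$, where $\bar q$ and $\sigma$ are known. A randomized algorithm finds its exact solution with probability at least $1-\delta$, using*
$$O\left(\exp\Big(\frac C\sigma\sqrt{\log\frac{2n}\delta}\Big)\log^4\frac{2n}\delta\right)$$
*linear systems after drawing one Gaussian vector. For fixed $\sigma$ and $\delta\ge n^{-O(1)}$, this number is $n^{o(1)}$.*

*Proof:* Consider independent Gaussian vectors $a,b,q$. Let $a$ and $b$ have mean zero and covariance $\sigma^2I/4$. Let $q$ have mean $\bar q$ and covariance

$$\sigma^2I-\tfrac{\sigma^2}4(MM^T+I),$$

which is positive definite. Then $q+Ma-b$ has the law of $q'$. Given the input $q'$, draw $(q,a,b)$ from its conditional law under (4). The resulting BLCP is equivalent to the given problem. Conditional on $q$, the $2n$ variables $a_i,b_i$ are independent Gaussians.

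Put $z_0=\sqrt{2\log(4n/\delta)}$. Let $\mathcal V$ be the even function with $\mathcal V(0)=0$ and

$$\mathcal V''(z)=\min\{1,\max\{0,z_0+1-|z|\}\}.$$

Then $\mathcal V(z)\le z^2/2$, with equality for $|z|\le z_0$. Also $|\mathcal V'|\le z_0+1$ and

$$\int_{z_0}^\infty e^{-\mathcal V(z)}\,dz\le e^{-z_0^2/2}/z_0.$$

Consequently, the density proportional to $\exp(-\mathcal V(2z/\sigma))$ is within total variation distance $e^{-z_0^2/2}=\delta/(4n)$ of the law of $a_i$ and of $b_i$. It satisfies Assumption 1.1(3) with $\kappa=\exp(2(z_0+1)/\sigma)$.

Run the algorithm with this density for all $2n$ variables, and with failure parameter $\delta/2$. Theorem 4.5 applies for each fixed $q$. Replacing the modified laws by the Gaussian ones adds at most $\delta/2$ to the failure probability. Substituting the value of $\kappa$ gives the bound. ∎

## 5 Concluding remarks

Under Assumption 1.1, the number of Newton steps needed to solve a box-constrained monotone LCP exactly is polynomial in $\kappa$ and $\log n$, uniformly over the matrix. The main step is the recursion (16). Because the smoothing is unbiased, the $n$ contributions to the velocity of one coordinate enter through the squares $H_{ij}^2$, and monotonicity bounds their sum.

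The result has three limits.

1. It concerns random data, and says nothing about a worst-case constant vector.
2. The smoothing functions depend on the distributions, including their centers. Thus the algorithm must know the unperturbed problem, unlike those in the smoothed analyses [8, 14]. This information is available when the perturbation is added by the solver or drawn from a specified model.
3. The box is used in (12). A standard LCP with a solution bounded by $\gamma$ can be scaled into a unit box. However, $\gamma$ must then bound the solution of the random instance, and it may grow with $n$. We therefore make no polylogarithmic claim for the LCP without upper bounds.

We have not tried to minimize the exponents. It remains open whether the second and third restrictions can be removed, and whether the Gaussian bound can be made polynomial in $1/\sigma$ and $\log n$.
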